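# Optimal Dividends Under a Rolling-Window Drawdown Constraint: An Exact Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a company that must remain solvent and whose dividend rate may not fall below a fraction $\alpha\in(0,1)$ of its maximum over the last $h$ years. The state of this control problem is infinite dimensional, but we show that the problem decomposes exactly. In any complete market, for any strictly concave Inada utility with finite dual value, the optimal rate is assembled from independent problems in which dividends are restricted to a geometric grid. Each of these depends on past dividends through one real number. In the Black–Scholes model with power utility, risk aversion $p\ne1$, and Merton's finiteness condition, the solution is governed by a single nonincreasing curve $b:[0,h]\to(0,1)$, the free boundary of a problem with two state variables. If $Y$ denotes the marginal utility of surplus, then (1) the rate is raised through a level $\lambda$ when $\lambda^pY_t$ falls to $b(a\wedge h)$, in which $a$ is the time since that level was last paid, (2) the rate is cut through $\lambda$ as soon as $\lambda^pY_t\ge b(0)$ and the constraint permits, and (3) the dual value function is an explicit Gaussian integral in $b$. In this model, $b(0)-b(s)\sim\theta b(0)\sqrt{2s\ln\ln(1/s)}$ as $s\downarrow0$, in which $\theta$ is the Sharpe ratio. If past dividends were locally constant at almost every time, then so are the optimal dividends.

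## 1 Introduction

A company that sets its dividend is also setting the standard against which its next dividends will be judged. A generous payout pleases shareholders today, but it is hard to withdraw if the surplus deteriorates. Lintner (1956) documented that managers are keenly aware of this and that they change dividends reluctantly.

Angoshtari, Bayraktar, and Young (2019) model this reluctance by a *drawdown constraint*: the rate of dividends in excess of interest must stay above a fraction $\alpha$ of its all-time peak. Because the peak is never forgotten, no policy can honor their constraint forever with certainty, and they lift it at bankruptcy. Also, their optimal rate is smoothed only at the floor and at the peak. In between, it is a power of marginal utility and fluctuates like a diffusion.

In practice, a dividend is compared with recent dividends, as in the promise "never more than ten percent below the highest rate of the past year." Our goal is to solve the dividend problem under such a *rolling-window* constraint. The obstacle is that the maximum over a moving window is not a state variable. When it leaves the window, one needs the next maximum, and then the one after that. For the related problem of stopping a moving maximum, Ernst, Rogers, and Zhou (2017) regard an exact solution as out of reach and derive bounds.

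We find that the obstacle disappears when the dividend rate is *rounded*. On a geometric grid of ratio $1/\alpha$, the whole window is summarized by one number. Moreover, the problems for different grids can be solved separately, and their solutions fit together into the optimal unrounded policy. This is Theorem 3.2, which holds in a general complete market. For the Black–Scholes model with power utility, all grids lead to the same problem in two variables. Theorem 3.4 then gives the value function and the optimal policies in terms of its free boundary. We keep the company solvent throughout, so the option of bankruptcy is not part of our model.

Most earlier work concerns the all-time peak. Dybvig (1995) and Riedel (2009) study ratcheting of consumption, and Dybvig observes that a bound on the exponential rate of decline reduces to ratcheting. Arun (2012) and Jeon and Park (2021) solve the drawdown problem in the Black–Scholes market, and Tanana (2023) develops its duality theory in semimartingale markets. For insurance surplus processes, see Albrecher, Azcue, and Muler (2020, 2023) and Guan, Fan, and Xu (2023). In all these papers, the peak alone summarizes past payouts. We know of no earlier exact solution for a rolling window.

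Two ideas that we use come from elsewhere. The first is to split a control into layers, as in Baldursson and Karatzas (1997) and Guo and Tomecek (2008). It is applied to consumption by Jeon and Park (2021), Ha, Jeon, and Oh (2026), and Jeon (2026). Those authors treat one layer at a time, whereas our constraint ties each level $\lambda$ to the level $\alpha\lambda$. The second is the lattice method of Topkis (1978), which also underlies the level-set decompositions of Hochbaum (2001) and Chambolle (2005) in image analysis.

Section 2 formulates the problem. In Section 3.1, we prove the decomposition. We solve the rounded problem in Section 3.2 and undo the rounding in Section 3.3. In Section 4, we study the paths of the optimal dividend rate and prove the iterated-logarithm law for the free boundary. Appendix A contains the analysis of the rounded problem.

## 2 Definitions and the problem setup

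We work on a filtered probability space that satisfies the usual conditions. For processes, "a.e." refers to $dt\otimes d\mathbb P$. Fix $\alpha\in(0,1)$ and $h>0$.

The company has a *record* $(c_s)_{-h<s<0}$ of past dividend rates. It is a bounded, nonnegative function, not identically zero, with $c_t\ge\alpha c_s$ for $s\le t$. A progressively measurable process $(c_t)_{t\ge0}$ with values in $[0,\infty)$ is *admissible* if, almost surely,
$$c_t\ge\alpha c_s\qquad\text{whenever } t\ge0 \text{ and } t-h<s\le t.\tag{2.1}$$

The market is complete, with a strictly positive, progressively measurable state-price density $H$. That is, $c$ can be financed from the initial surplus $x$, without the surplus becoming negative, exactly when its *cost* $\mathbb E\int_0^\infty H_tc_t\,dt$ is at most $x$.

The utility $U(t,c)$ may be random and is progressively measurable. In $c>0$, it is strictly concave and continuously differentiable, with $U'(t,0+)=\infty$ and $U'(t,\infty)=0$. We set $U(t,0)=U(t,0+)$. The value function and its dual are
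$$V(x)=\sup\Big\{\mathbb E\int_0^\infty U(t,c_t)\,dt:\ c\text{ admissible with cost at most }x\Big\},\tag{2.2}$$
$$\widetilde V(y)=\sup_{c\text{ admissible}}\mathbb E\int_0^\infty\big(U(t,c_t)-yH_tc_t\big)dt,\qquad y>0.\tag{2.3}$$
With $\widetilde U(t,\eta)=\sup_{c>0}(U(t,c)-\eta c)$, we say that the *dual value is finite* at $y$ if
$$\mathbb E\int_0^\infty|\widetilde U(t,yH_t)|\,dt<\infty\quad\text{and}\quad\widetilde V(y)>-\infty.\tag{2.4}$$
If (2.3) has a unique maximizer and its cost is $x$, then it is the unique solution of (2.2), and $V(x)=\widetilde V(y)+xy$.

From Section 3.2 onward, we work in the *Black–Scholes model*. The filtration is the augmented filtration of a Brownian motion $W$. If $\pi_t$ is the amount held in risky assets, the surplus follows
$$dX_t=(rX_t+\mu\pi_t-c_t)\,dt+\sigma\pi_t\,dW_t,\qquad r\ge0,\quad\mu,\sigma>0.$$
Thus $H_t=\exp(-(r+\theta^2/2)t-\theta W_t)$ with $\theta=\mu/\sigma$; see Karatzas and Shreve (1998, Section 3.9). We take $U(t,c)=e^{-\delta t}c^{1-p}/(1-p)$ with $\delta>0$, $p>0$, and $p\ne1$, and we impose the condition of Merton (1969),
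$$\delta>(1-p)\Big(r+\frac{\theta^2}{2p}\Big).\tag{2.5}$$
Put $Y_t=ye^{\delta t}H_t$. Then $\mathbb E[e^{-\delta t}Y_t]\le y$, and (2.5) says that $\mathbb E[e^{-\delta t}Y_t^{1-1/p}]$ decays exponentially. Condition (2.4) holds for every $y$, because $c_t=\alpha^{\varepsilon t}\sup_{s<0}c_s$ is admissible and has a finite payoff for small $\varepsilon>0$. The discounted generator of $Y$ is
$$\mathcal L=\tfrac12\theta^2y^2\partial_{yy}+(\delta-r)y\,\partial_y-\delta.$$

**Remark 2.1.** There is a smallest admissible process $c^{\min}$. It is deterministic and decays geometrically, so its cost $x_{\min}$ in the Black–Scholes model is finite even when $r=0$. For $r=0$ and a constant record $\bar c$, we have $x_{\min}=\bar ch\alpha/(1-\alpha)$. The case $r=0$ gives the excess-dividend dynamics of Angoshtari, Bayraktar, and Young (2019), and $r>0$ gives the market of Dybvig (1995) and Arun (2012). A finite window lets us treat the two together. ∎

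## 3 Optimal dividend policy under the rolling-window constraint

Think of the dividend rate as a stack of thin layers, and say that the level $\lambda$ is *on* while its layer is being paid. Constraint (2.1) says that whenever $\lambda$ is on, $\alpha\lambda$ must stay on for another $h$ years. Levels therefore interact only along the *ladders* $\{l\alpha^{-m}:m\in\mathbb Z\}$, $l>0$. We first show that the ladders can be optimized independently, and then we optimize one ladder.

### 3.1 Reducing the dimension by rounding the dividend rate

The *rung* of a rate $c\ge0$ on ladder $l$ is $n_l(c)=\sup\{m\in\mathbb Z:l\alpha^{-m}<c\}$. A *ladder process* for $l$ is a progressively measurable process $k$ with values in $\mathbb Z\cup\{\pm\infty\}$, extended by $k_s=n_l(c_s)$ for $-h<s<0$, such that
$$k_t\ge k_s-1\qquad\text{whenever } t\ge0\text{ and } t-h<s\le t.\tag{3.1}$$
If $c$ is admissible, then $n_l(c_t)$ is a ladder process. Define the real number
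$$\zeta(l)=\sup_{-h<s<0}\big(n_l(c_s)+s/h\big).$$

**Lemma 3.1.** *Condition (3.1) holds if and only if, with $\zeta=\zeta(l)$,*
$$k_t+1\ge\max\Big\{\zeta-\frac th,\ \sup_{0\le s\le t}\Big(k_s-\frac{t-s}h\Big)\Big\}\qquad\text{for all }t\ge0.\tag{3.2}$$

*Proof.* Condition (3.2) says that $k_t\ge k_s-(t-s)/h-1$ for $t\ge0$ and $-h<s\le t$. If $t-s<h$, this implies $k_t\ge k_s-1$, because rungs are integers. Conversely, one can go from $s$ to $t$ through nonnegative times in $\lfloor(t-s)/h\rfloor+1$ steps that are shorter than $h$. Apply (3.1) to each step. ∎

The right side of (3.2) is a running maximum that decays linearly, and it is all that a ladder needs to remember.

To give each ladder an objective, fix $y>0$ and put $\gamma_t(\lambda)=U'(t,\lambda)-yH_t$. For $c\ge0$,
$$\widetilde U(t,yH_t)-\big(U(t,c)-yH_tc\big)=\int_0^\infty\big(\gamma_t(\lambda)^-\mathbf 1_{\{c>\lambda\}}+\gamma_t(\lambda)^+\mathbf 1_{\{c\le\lambda\}}\big)d\lambda.$$
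Accordingly, define the loss
$$J_l(k)=\sum_{m\in\mathbb Z}\alpha^{-m}\,\mathbb E\int_0^\infty\big(\gamma_t(l\alpha^{-m})^-\mathbf 1_{\{k_t\ge m\}}+\gamma_t(l\alpha^{-m})^+\mathbf 1_{\{k_t<m\}}\big)dt,$$
and let $j(l)$ be its infimum over ladder processes for $l$. By Tonelli's theorem, every admissible $c$ satisfies
$$\mathbb E\int_0^\infty\big(U(t,c_t)-yH_tc_t\big)dt=\mathbb E\int_0^\infty\widetilde U(t,yH_t)\,dt-\int_\alpha^1J_l\big(n_l(c)\big)\,dl.\tag{3.3}$$

**Theorem 3.2.** *Consider any complete market and utility as in Section 2, and suppose that (2.4) holds at $y$.*

(i) *$j(l)<\infty$ for almost every $l$, and the infimum is attained whenever it is finite.*

(ii) *If $l<l'$, if $j(l)$ and $j(l')$ are finite, and if $k$ and $k'$ are corresponding minimizers, then $k'\le k$ a.e.*

(iii) *Let $\Lambda_0$ be a countable dense subset of $(\alpha,1]$ on which $j$ is finite, and choose any minimizer $k^l$ for each $l\in\Lambda_0$. Then*
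$$c^*_t=\sup_{l\in\Lambda_0}l\alpha^{-k^l_t}$$
*is the a.e. unique maximizer in (2.3). For almost every $l$, the process $n_l(c^*)$ minimizes $J_l$, and*
$$\widetilde V(y)=\mathbb E\int_0^\infty\widetilde U(t,yH_t)\,dt-\int_\alpha^1j(l)\,dl.$$

*Proof.* (i) Finiteness follows from (2.4), (3.3), and the identity $J_{\alpha l}(k+1)=J_l(k)/\alpha$. Ladder processes are closed under countable infima and suprema, and
$$J_l(k\wedge k')+J_l(k\vee k')=J_l(k)+J_l(k').$$
Because $J_l(k\vee k')\ge j(l)$, the excess of $J_l(k\wedge k')$ over $j(l)$ is at most the sum of the two individual excesses. Choose $k^n$ with $J_l(k^n)\le j(l)+2^{-n}$. Fatou's lemma gives $J_l(\inf_{n\ge N}k^n)\le j(l)+2^{1-N}$. A second application shows that $\liminf_nk^n$ is a minimizer.

(ii) The process $k\vee k'$ is a ladder process for $l$, and $k\wedge k'$ is one for $l'$. Let $N_m=\{(t,\omega):k_t<m\le k'_t\}$. Optimality of $k$ and $k'$ gives
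$$\sum_m\alpha^{-m}\int_{N_m}\gamma_t(l\alpha^{-m})\,dt\,d\mathbb P\le0\le\sum_m\alpha^{-m}\int_{N_m}\gamma_t(l'\alpha^{-m})\,dt\,d\mathbb P.$$
Both sums converge absolutely. Indeed, the positive part of the first is at most $J_l(k)$, the negative part of the second is at most $J_{l'}(k')$, and $\gamma_t(l\alpha^{-m})>\gamma_t(l'\alpha^{-m})$. This strict inequality then forces every $N_m$ to be null.

(iii) Each process $l\alpha^{-k^l}$ satisfies (2.1) relative to the rounded record, and the supremum of the rounded records is the record. Hence $c^*$ satisfies (2.1).

Let $l\in(\alpha,1]$ with $j(l)<\infty$, and let $k$ be a minimizer. For $l'\in\Lambda_0$, part (ii) gives $k^{l'}\le k$ if $l'>l$. It gives $k\le k^{l'}\le k+1$ if $l'<l$, because $k+1$ is a minimizer for $\alpha l<l'$. The upper bound $k^{l'}\le k+1$ also holds if $l'=l$. Consequently,
$$l\alpha^{-k}\le c^*\le l\alpha^{-k-1}\qquad\text{a.e.}\tag{3.4}$$
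Since $J_l(k)<\infty$ and $U'(t,\infty)=0$, we have $k<\infty$ a.e. Thus $c^*$ is finite a.e. and, by (2.1), almost surely finite at all times.

For all but countably many $l$, the set $\{c^*\in l\alpha^{\mathbb Z}\}$ is null, and then (3.4) gives $n_l(c^*)=k$ a.e. So $c^*$ minimizes the last integrand in (3.3) for almost every $l$. This proves optimality and the formula for $\widetilde V$. Uniqueness follows from strict concavity. ∎

### 3.2 Solving the rounded problem

We now specialize to the Black–Scholes model. Define
$$F(y,m)=\frac{\alpha^{-m(1-p)}}{1-\alpha^{1-p}}-\frac{y\,\alpha^{-m}}{1-\alpha},\qquad g_m(y)=F(y,m)-F(y,m-1)=\alpha^{-m}(\alpha^{mp}-y).$$
For $\zeta\in\mathbb R$, let $\mathcal K(\zeta)$ be the set of progressively measurable, integer-valued processes that satisfy (3.2), and put
$$v(y,\zeta)=\sup_{k\in\mathcal K(\zeta)}\Pi_y(k),\qquad\Pi_y(k)=\mathbb E\int_0^\infty e^{-\delta t}F(Y_t,k_t)\,dt.\tag{3.5}$$
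Because $\alpha^{-m}\gamma_t(l\alpha^{-m})=e^{-\delta t}l^{-p}g_m(l^pY_t)$, minimizing $J_l$ is the same as solving (3.5) at $(l^py,\zeta(l))$. Moreover, $F(y,m+1)=\alpha^{p-1}F(\alpha^{-p}y,m)$, so
$$v(y,\zeta+1)=\alpha^{p-1}v(\alpha^{-p}y,\zeta).\tag{3.6}$$

It is therefore enough to study $\zeta=-s/h$ for $0\le s\le h$. In that state, rung $0$ was last on $s$ years ago. Switching it on again resets $s$ to zero, at the price
$$D(y,s)=v(y,-s/h)-v(y,0).$$
Define the free boundary by
$$b(s)=\sup\{y>0:D(y,s)=0\}\quad\text{for }0<s\le h,\qquad b(0)=b(0+).$$
Extend it by $b(s)=b(h)$ for $s>h$ and $b(s)=\infty$ for $s<0$, and let
$$K(y,\zeta)=\max\big\{m\in\mathbb Z:\alpha^{-mp}y\le b\big(h(m-\zeta)\big)\big\}.$$

We name two actions. To *wait* is to pay the lowest permitted rung, $k_t=\lceil\zeta_t\rceil-1$, while the state $\zeta_t$ decreases at rate $1/h$. To *hold* at an integer $m$ is to keep $k_t=\zeta_t=m$.

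**Proposition 3.3.** *Assume (2.5).*

(i) *$D$ is nonnegative and nondecreasing in each variable. On $[0,h]$, the function $b$ is nonincreasing and left-continuous with values in $(0,1)$, and*
$$q_0:=\mathbb P\big(Y_t>b(t)\text{ for all }0<t\le h\mid Y_0=b(0)\big)>0.$$
*In particular, $b(s)<b(0)$ for $s>0$.*

(ii) *The following policy is optimal in (3.5), and it has finitely many phases in every bounded time interval. At the start of a phase, replace $\zeta$ by $\max\{\zeta,K(Y,\zeta)\}$, and then put $m=\lceil\zeta\rceil$.*

- *If $\zeta=m$ and $\alpha^{-mp}Y<b(0)$, hold until $\alpha^{-mp}Y$ leaves $(\alpha^pb(h),b(0))$.*
- *Otherwise, wait until the first later time at which $\alpha^{-mp}Y_t\le b(h(m-\zeta_t))$ or $\zeta_t=m-1$.*

*The expected number of times that a given rung is switched off in $[0,t]$ is at most $(1+t/h)/q_0$.*

(iii) *$v$ is locally Lipschitz and is convex in $y$, with $v_{yy}$ locally bounded. It is a classical solution of*
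$$\begin{cases}\mathcal Lv(y,0)+F(y,0)=0,&\alpha^pb(h)<y<b(0),\\ \mathcal Lv-\frac1hv_\zeta+F(y,-1)=0,&-1<\zeta<0,\quad y>b(-h\zeta).\end{cases}\tag{3.7}$$
*For all $(y,\zeta)$,*
$$v(y,\zeta)=\mathbb E\int_0^\infty e^{-\delta t}F\big(Y_t,K(Y_t,\zeta-t/h)\big)\,dt.\tag{3.8}$$

*Proof.* See Appendix A. ∎

Formula (3.8) involves only $b$ and the lognormal law of $Y_t$. Substituting it into $D(b(s),s)=0$ gives an integral equation for $b$, as for an American option. We do not claim that this equation alone determines $b$.

### 3.3 Undoing the rounding to obtain $V$ and the optimal policy

Define the initial *age* of a level $\lambda>0$ by $a(\lambda)=-h\zeta(\lambda)$. This is a nondecreasing function of $\lambda$. If $0\le a(\lambda)<h$, it is the time since the record last exceeded $\lambda$. If the record never exceeded $\lambda$, then $a(\lambda)\ge h$. If $a(\lambda)<0$, the constraint keeps $\lambda$ on until time $-a(\lambda)$.

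**Theorem 3.4.** *Consider the Black–Scholes model under (2.5), and let $x>x_{\min}$.*

(i) *Put $\Gamma(t,\eta)=\sup\{\lambda>0:\lambda^p\eta\le b(t+a(\lambda))\}$. Then $\widetilde V$ is continuously differentiable, and*
$$\widetilde V(y)=\int_\alpha^1l^{-p}\,v\big(l^py,\zeta(l)\big)\,dl=\mathbb E\int_0^\infty e^{-\delta t}\Big(\frac{\Gamma(t,Y_t)^{1-p}}{1-p}-Y_t\,\Gamma(t,Y_t)\Big)dt.\tag{3.9}$$
*There exists $y>0$ with $\widetilde V'(y)=-x$, and $V(x)=\widetilde V(y)+xy$.*

(ii) *Start $Y$ at this $y$. Declare the levels with $a(\lambda)\le0$ to be on initially, and apply the following rules.*

- *A level $\lambda$ that has been off for a time $a>0$ is switched on as soon as $\lambda^pY_t\le b(a)$.*
- *A level $\lambda$ that is on is switched off as soon as $\lambda^pY_t\ge b(0)$ and the level $\lambda/\alpha$ has been off throughout $(t-h,t)$.*

*Let $\Lambda\subset(0,\infty)$ be countable and dense with $\alpha\Lambda=\Lambda$. The a.e. unique optimal dividend rate is*
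$$c_t^*=\sup\{\lambda\in\Lambda:\lambda\text{ is on at time }t\}.$$

(iii) *Let $\zeta_t(l)$ be the state of ladder $l$ under these rules. The optimal surplus and investment are*
$$X_t^*=-\int_\alpha^1v_y\big(l^pY_t,\zeta_t(l)\big)\,dl,\qquad\pi_t^*=\frac\mu{\sigma^2}\,Y_t\int_\alpha^1l^p\,v_{yy}\big(l^pY_t,\zeta_t(l)\big)\,dl.$$

*Proof.* As $l$ runs through $(\alpha,1]$, the rounded rate $\lambda=l\alpha^{-n_l(c)}$ runs through $[\alpha c,c)$, and $dl/l=d\lambda/\lambda$. Therefore, for $c>0$,
$$\int_\alpha^1l^{-p}F\big(l^p\eta,n_l(c)\big)\,dl=\frac{c^{1-p}}{1-p}-\eta c,\qquad\int_\alpha^1\frac{\alpha^{-n_l(c)}}{1-\alpha}\,dl=c.\tag{3.10}$$
The first equality in (3.9) follows from (3.10) and Theorem 3.2. Next, $a(l\alpha^{-m})=h(m-\zeta(l))$. Hence $K(l^p\eta,\zeta(l)-t/h)=n_l(\Gamma(t,\eta))$ for all but at most one $l\in(\alpha,1]$. The second equality then follows from (3.8) and (3.10).

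The rules in (ii) restate the policy of Proposition 3.3(ii), applied to $l^pY$, for the level $\lambda=l\alpha^{-m}$. Indeed, rung $m$ is switched off exactly when a wait begins from $\zeta=m$. It is switched on exactly when $\zeta<m\le K$, and its age at that moment agrees with $h(m-\zeta)$ once both are capped at $h$. By Theorem 3.2, for every $y$ the resulting $c^*$ is the unique maximizer in (2.3).

The function $\widetilde V$ is an integral of differentiable convex functions, so it is continuously differentiable. The payoff of $c^*$ is an affine minorant of $\widetilde V$ that touches it at $y$. Thus the cost of $c^*$ is $-\widetilde V'(y)\ge x_{\min}$. Because $c_t^*\ge(b(h)/Y_t)^{1/p}$, this cost tends to infinity as $y\downarrow0$. For small $\varepsilon>0$, the admissible rate $\max\{c_t^{\min},y^{-1/p}\alpha^{\varepsilon t}\}$ shows that $\widetilde V(y)\ge-x_{\min}y-Cy^{1-1/p}$. So the cost tends to $x_{\min}$ as $y\to\infty$. This proves (i) and (ii).

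The same tangency argument applies to ladder $l$ after time $t$. It shows that the time-$t$ price of the remaining stream $\alpha^{-k^l}/(1-\alpha)$ is $-v_y(l^pY_t,\zeta_t(l))$. Inside each phase, $v$ is smooth by (3.7). Itô's formula therefore identifies the diffusion coefficient of this price as $\theta l^pY_tv_{yy}$. Now integrate over $l$, using the second identity in (3.10). The stochastic Fubini theorem applies because $v_{yy}$ is locally bounded. This proves (iii). ∎

## 4 Properties of the optimal policy and the free boundary

We remain in the setting of Theorem 3.4. Our first result shows that optimal dividends are sticky at every level, although changing them carries no direct cost.

**Theorem 4.1.** *Suppose that the record is locally constant at almost every point of $(-h,0)$. Then, almost surely, $c^*$ is locally constant on an open subset of $(0,\infty)$ of full Lebesgue measure.*

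*Proof.* Each level is on during a locally finite union of intervals of the form $[t_1,t_2)$. By Theorem 3.2(ii) and right-continuity, these sets are almost surely nested for any countable family of levels. In particular, $c^*$ is right-continuous. It is also locally bounded.

We first show that $c^*_t\ne\hat c_t:=(b(0)/Y_t)^{1/p}$ for almost every $t$. Fix a partition of $[0,t]$ and a level $\lambda$. Consider the consecutive partition points whose values of $c^*$ lie strictly on opposite sides of $\lambda$. The number of such pairs is at most the number of switches of $\lambda$, whose mean is bounded uniformly in $\lambda$ by Proposition 3.3(ii). Integrating over $\lambda\le L$ and refining the partition shows that $c^*\wedge L$ has finite variation on $[0,t]$ for every $L$. Hence $c^*-\hat c$ is a semimartingale whose continuous quadratic variation has a strictly positive density. By the occupation time formula (Protter, 2005, Chapter IV), it spends zero time at $0$.

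Let $\mathcal N$ be the closure of the set that consists of $0$, the switching times of the levels in $\Lambda$, and the points at which the record is not locally constant. It suffices to show that $\mathcal N$ is null. We know that $\mathcal N\cap(-h,0)$ is null. Suppose, inductively, that $\mathcal N\cap(-h,nh)$ is null.

For rational $w\ge0$, the set $M_w=\{u\ge w:Y_u=\min_{[w,u]}Y\}$ is closed and almost surely null. Almost every $t\in(0,(n+1)h)$ therefore has the following properties: $c^*$ is continuous at $t$, $c_t^*\ne\hat c_t$, $t-h\notin\mathcal N$, and $t$ lies in no $M_w$. Fix such a $t$.

A level that switches near $t$ is close to $c^*_t$. Suppose that $\lambda$ is switched off at a time $u>0$. Then either a hold has just ended, so that $\lambda=\hat c_u$, or a commitment has just expired, so that $u-h\in\mathcal N$. Neither is possible for $u$ near $t$. So no level is switched off in some interval $[w,w']$ with $w<t<w'$ and $w$ rational.

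If $\lambda$ is switched on at $u\in(w,w')$, it has been off throughout $[w,u)$. Because $b$ is nonincreasing, the first rule gives $Y_{u'}>Y_u$ for $w<u'<u$, so $u\in M_w$. Since $M_w$ is closed and does not contain $t$, we conclude that $t\notin\mathcal N$. ∎

**Remark 4.2.** With an all-time peak, the optimal rate has a Brownian component whenever it lies strictly between the floor and the peak (Arun, 2012; Angoshtari, Bayraktar, and Young, 2019). A finite window removes this component, however long the window is. The reason is that, with an all-time peak, paying again a level that was paid before creates no new obligation. With a window, it restarts the clock. ∎

The next theorem measures how much conditions must improve before a recent cut is reversed.

**Theorem 4.3.** *As $s\downarrow0$,*
$$b(0)-b(s)\sim\theta\,b(0)\sqrt{2s\ln\ln(1/s)}.$$

Thus, to leading order, the relative margin does not depend on $\alpha$, $h$, $p$, $\delta$, or $r$. An iterated-logarithm rate of this kind also occurs at blow-up in the supercooled Stefan problem (Herrero and Velázquez, 1996). Our proof works directly from (3.8).

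*Proof.* **Step 1: an equation for the inverse boundary.** By Proposition 3.3(i) and Blumenthal's zero-one law, $\mathbb P(Y_s\le b(s)\mid Y_0=b(0))\to0$ as $s\downarrow0$. Hence $(b(0)-b(s))/\sqrt s\to\infty$. Choose $\xi_1>0$ with $b(0)e^{-\theta\xi_1}>b(h)$. For $0<\xi\le\xi_1$, put
$$\tau(\xi)=\sup\{t\ge0:b(t)\ge b(0)e^{-\theta\xi}\},\qquad\varepsilon(\xi)=\tau(\xi)/\xi^2.$$
Then $\tau$ is nondecreasing, $\varepsilon$ is positive and bounded, and $\varepsilon(0+)=0$. The theorem is equivalent to $\varepsilon(\xi)\sim1/(2\ln\ln(1/\xi))$.

In this proof, write $y=b(0)e^{\theta x}$. In the variable $x$, the process $Y$ is a Brownian motion with unit variance and some drift $\nu$. Let $\varphi_t$ be the centered normal density with variance $t$, and define
$$G(\xi,x)=\int_0^{\tau(\xi)}w(\xi,t)\,\varphi_t(\xi+x)\,dt,\qquad N(x)=\int_0^{\xi_1}G(\xi,x)\,d\xi,$$
in which, for $t\le\tau(\xi)$,
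$$w(\xi,t)=\frac{1-b(0)e^{-\theta\xi}}{1-b(0)}\,e^{-\nu\xi-(\delta+\nu^2/2)t}=1+O(\xi).$$

Apply (3.8) with $\zeta=0$. For $0<t<h$ and $Y_t>b(0)e^{-\theta\xi_1}$, the reward there equals $F(Y_t,-1)+(1-Y_t)\mathbf 1_{\{Y_t\le b(t)\}}$. The second summand contributes $(1-b(0))e^{-\nu x}N(x)$. The rest of (3.8) is $C^\infty$ near $x=0$, because it is an affine function of $y$ plus contributions from $t\ge h$ and from $Y_t\le b(0)e^{-\theta\xi_1}$.

Let $\psi$ be the solution of the first equation in (3.7) that continues $v(\cdot,0)$ to the right of $b(0)$. Then, for some function $\Psi$ that is $C^\infty$ near $0$,
$$v(y,0)-\psi(y)=(1-b(0))\,e^{-\nu x}\big(N(x)-\Psi(x)\big).\tag{4.1}$$
The left side vanishes for small $x\le0$. So, for small $z>0$,
$$I(z):=\int_0^{2z}G(\xi,-z)\,d\xi=\Psi(-z)-\int_{2z}^{\xi_1}G(\xi,-z)\,d\xi.\tag{4.2}$$
We will use the Gaussian bound
$$|\partial_x^iG(\xi,x)|\le C_{i,n}\,\tau(\xi)^n\,|\xi+x|^{1-i-2n},\qquad i\ge0,\quad n\ge1.\tag{4.3}$$

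**Step 2: expansion.** Define
$$\bar\varepsilon(z)=\sup_{0<\xi\le\xi_1}\varepsilon(\xi)\min\{1,\sqrt{z/\xi}\}.$$
This function is nondecreasing and tends to $0$ at $0$. The ratio $\bar\varepsilon(z)/\sqrt z$ is nonincreasing, and in particular $z=O(\bar\varepsilon(z)^2)$.

Fix $\eta\in(0,1/2)$. By (4.3) with $n=3/2$, the part of $I(z)$ with $|\xi-z|>\eta z$ is $O(z^2\bar\varepsilon(z)^{3/2})$. Monotonicity of $\tau$ controls the rest, and we obtain
$$(1-o(1))\,\tau\big((1-\eta)z\big)\le I(z)\le(1+o(1))\,\tau\big((1+\eta)z\big)+o\big(z^2\bar\varepsilon(z)\big).\tag{4.4}$$
In particular, $I(z)=O(z^2\bar\varepsilon(z))=o(z^2)$.

In the last integral of (4.2), expand $G(\xi,\cdot)$ to second order at $0$. By (4.3) and the inequality $\varepsilon(\xi)\le\bar\varepsilon(z)\sqrt{\xi/z}$ for $\xi\ge z$, the remainder is at most
$$Cz^3\int_{2z}^{\xi_1}\varepsilon(\xi)^{3/2}\xi^{-2}\,d\xi=O\big(z^2\bar\varepsilon(z)^{3/2}\big).$$
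In the terms of orders zero and one, extending the integrals down to $\xi=0$ causes an error of the same size. For the term of order two, the heat equation gives $\partial_x^2G(\xi,0)=2\varphi_{\tau(\xi)}(\xi)+O(1)$, and
$$\xi\,\varphi_{\tau(\xi)}(\xi)=\frac{e^{-1/(2\varepsilon(\xi))}}{\sqrt{2\pi\varepsilon(\xi)}}=O\big(\varepsilon(\xi)^{3/2}\big).\tag{4.5}$$
Thus there are constants $d_0,d_1,d_2$ such that
$$I(z)=d_0+d_1z+z^2\Big(d_2-\int_z^{\xi_1}\varphi_{\tau(\xi)}(\xi)\,d\xi\Big)+O\big(z^2\bar\varepsilon(z)^{3/2}\big).$$
The integral grows at most logarithmically, and $I(z)=o(z^2)$. Therefore $d_0=d_1=0$ and the bracket tends to $0$. The bracket thus equals
$$A(z):=\int_0^z\varphi_{\tau(\xi)}(\xi)\,d\xi<\infty.$$
By (4.4) and (4.5), $A(z)=O(\bar\varepsilon(z))$ and $A(2z)-A(z/2)=o(\bar\varepsilon(z))$. Apply (4.4) at $z/(1\pm\eta)$ and let $\eta\downarrow0$ to get
$$\varepsilon(z)=A(z)+o\big(\bar\varepsilon(z)\big).\tag{4.6}$$

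**Step 3: $\bar\varepsilon(z)/\sqrt z\to\infty$.** Suppose not, so that $\varepsilon(\xi)\le C\sqrt\xi$. By (4.3) with $n$ large, $|\partial_x^iG(\xi,x)|\le C\xi^4$ for $i\le4$ whenever $|\xi+x|\ge\xi/2$. Hence $N$ is $C^4$ on $[0,\infty)$. Let $P$ be its cubic Taylor polynomial at $0+$. Then (4.2) reads
$$I(z)=\Psi(-z)-P(-z)+O(z^4).$$
Since $0\le I(z)=o(z^2)$, we must have $P(x)-\Psi(x)=d_3x^3+O(x^4)$ with $d_3\ge0$. By (4.1), as $x\downarrow0$,
$$\mathcal Lv(y,0)+F(y,0)=3(1-b(0))\,d_3\,x+O(x^2).$$
On the other hand, for $y>b(0)$, interior parabolic regularity extends the second equation in (3.7) to $\zeta=0$. This gives
$$\mathcal Lv(y,0)+F(y,0)=1-y-D_s(y,0+).$$
The function $D_s(y,0+)=\lim_{s\downarrow0}D(y,s)/s$ is nondecreasing in $y$. So the right side has slope at most $-\theta b(0)$ at $x=0+$, which contradicts $d_3\ge0$.

**Step 4: conclusion.** Given $z$, choose $\xi$ with $\varepsilon(\xi)\min\{1,\sqrt{z/\xi}\}\ge\bar\varepsilon(z)/2$. By Step 3, $\xi\to0$ as $z\to0$.

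If $\xi\le z$, then (4.6) gives $A(z)\ge A(\xi)\ge(\frac12-o(1))\bar\varepsilon(z)$.

If $\xi>z$, then $\bar\varepsilon(z')\le2\varepsilon(\xi)\sqrt{z'/\xi}$ for $z\le z'\le\xi$. Hence $A(\xi)\sim\varepsilon(\xi)$ by (4.6), and $A(\xi)-A(z)=O(\varepsilon(\xi)^{3/2})$ by (4.5). Again, $A(z)\ge(\frac12-o(1))\bar\varepsilon(z)$.

So (4.6) improves to $\varepsilon\sim A$, and (4.5) becomes $zA'(z)=\exp\big(-(1+o(1))/(2A(z))\big)$ for almost every $z$. Separating variables gives
$$\ln(1/z)=\exp\frac{1+o(1)}{2A(z)}.$$
Therefore $\varepsilon(z)\sim A(z)\sim1/(2\ln\ln(1/z))$. ∎

## Appendix A Proof of Proposition 3.3

We first establish basic estimates and locate the boundary. We then identify where waiting and holding are optimal, and we show that these actions can be concatenated. Throughout, $C$ is a positive constant that depends only on the parameters of the model and may change from line to line.

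### A.1 Basic estimates and dynamic programming

By scaling, $|\max_mF(y,m)|\le Cy^{1-1/p}$. For a lower bound on $v$, take the maximum of the waiting control and $\lfloor m_y-\varepsilon t\rfloor$, in which $\alpha^{-m_y}=y^{-1/p}$ and $\varepsilon>0$ is small. We obtain
$$-C\big(y^{1-1/p}+y\alpha^{-\zeta}\big)\le v(y,\zeta)\le Cy^{1-1/p}.\tag{A.1}$$
The proof of Theorem 3.2(i) therefore yields an optimal control at every $(y,\zeta)$.

Because $F(y,m)=F(y/2,m)-y\alpha^{-m}/(2(1-\alpha))$, a control with a finite payoff has a finite cost. Its payoff is then affine in $y$, so $v$ is convex in $y$.

Let $\zeta'<\zeta$. Raise a control in $\mathcal K(\zeta')$ to the floor $\lceil\zeta-t/h\rceil-1$. This adds each rung $m<\zeta$ only within a deterministic interval of length at most $h\min\{\zeta-\zeta',\zeta-m\}$. Since $g_m(y)\ge-\alpha^{-m}y$,
$$0\le v(y,\zeta')-v(y,\zeta)\le Cy\alpha^{-\zeta}\min\{\zeta-\zeta',1\}.\tag{A.2}$$
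Hence $v$ is locally Lipschitz.

Next, let $y'<y$. Let $k$ be optimal at $(y,\zeta)$, and let $k'$ be optimal at $(y',\zeta')$. Then
$$\Pi_y(k\wedge k')+\Pi_{y'}(k\vee k')-\Pi_y(k)-\Pi_{y'}(k')=\frac{y-y'}{1-\alpha}\,\mathbb E\int_0^\infty H_t\big(\alpha^{-k_t}-\alpha^{-k'_t}\big)^+dt.$$
Because $k\wedge k'\in\mathcal K(\zeta')$ and $k\vee k'\in\mathcal K(\zeta)$,
$$\frac{y-y'}{1-\alpha}\,\mathbb E\int_0^\infty H_t\big(\alpha^{-k_t}-\alpha^{-k'_t}\big)^+dt\le\big[v(y,\zeta')-v(y,\zeta)\big]-\big[v(y',\zeta')-v(y',\zeta)\big].\tag{A.3}$$
By (A.2) and (A.3), $D$ is continuous, nonnegative, and nondecreasing in each variable. Thus, for $0<s\le h$, we have $D(y,s)=0$ exactly when $y\le b(s)$. It also follows that $b$ is nonincreasing and left-continuous.

The state process of a control $k\in\mathcal K(\zeta)$ is defined by $\zeta_{0-}=\zeta$ and
$$\zeta_t+\frac th=\lim_{t'\downarrow t}\max\Big\{\zeta,\ \operatorname*{ess\,sup}_{0\le u\le t'}\Big(k_u+\frac uh\Big)\Big\}.$$
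After changing $k$ on a null set of times, we have $\zeta_t-1\le k_t\le\zeta_t$ for all $t$. For a finite stopping time $S$ and a control with finite payoff, the dynamic programming principle reads
$$\Pi_y(k)\le\mathbb E\big[R_S+e^{-\delta S}v(Y_S,\zeta_S)\big]\le\mathbb E\big[R_S+e^{-\delta S}v(Y_S,\zeta_{S-})\big]\le v(y,\zeta),\tag{A.4}$$
in which $R_S=\int_0^Se^{-\delta t}F(Y_t,k_t)\,dt$.

The proof of (A.4) is the usual one. Given the Brownian path up to $S$, the shifted control lies in $\mathcal K(\zeta_S)$, which gives the first inequality; see Claisse, Talay, and Tan (2016) for this conditioning argument. The second holds because $\zeta_{S-}\le\zeta_S$. For the third, continue after $S$ with an optimal control for a nearby point of a countable grid whose second coordinate is at least $\zeta_{S-}$. The error can be made arbitrarily small because $v$ is locally Lipschitz and the payoff of an optimal control is a supporting line of $v$ in $y$.

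For an optimal $k$, all three inequalities are equalities. In particular,
$$v(Y_S,\zeta_S)=v(Y_S,\zeta_{S-})\quad\text{almost surely.}\tag{A.5}$$
We say that an action is *optimal until* $T$ if it gives equality in the last inequality of (A.4) for all bounded stopping times $S\le T$.

### A.2 Locating the boundary

We need two inequalities for $0\le s<s'\le h$. The first is
$$D(y,s')-D(y,s)\ge(s'-s)/C\qquad\text{for }y\ge2\alpha^{-p}.\tag{A.6}$$
To prove it, take an optimal control at $(y,-s/h)$. Replace it by the waiting control for $-s'/h$ until time $h-s$ or until $Y$ falls to $\frac32\alpha^{-p}$, whichever comes first, and leave it unchanged afterward. The result lies in $\mathcal K(-s'/h)$. We have removed only rungs $m\ge-1$, at times when $g_m(Y_t)<0$. With probability at least $1/C$, we have removed rung $-1$ throughout $[h-s',h-s)$, while $-g_{-1}(Y_t)\ge\alpha^{1-p}/2$. This proves (A.6).

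The second inequality holds for any stopping time $S\le h-s'$ such that $Y\ge\alpha^p$ on $[0,S]$:
$$D(y,s')-D(y,s)\ge\mathbb E\Big[e^{-\delta S}\big(D(Y_S,s'+S)-D(Y_S,s+S)\big)-\int_0^S(1-Y_t)^+dt\Big].\tag{A.7}$$
To see this, apply (A.4) to waiting from $-s'/h$ and to an optimal control from $-s/h$. The latter satisfies $\zeta_S\ge-(s+S)/h$, and before $S$ it satisfies $F(Y_t,k_t)\le F(Y_t,-1)+(1-Y_t)^+$.

**Lemma A.1.** *We have $b(h)>0$. There exist $\kappa>0$ and $s_0\in(0,h/2)$ such that $b(s)<e^{-\kappa\sqrt s}$ for $0<s\le s_0$. In particular, $b(0)\le1$.*

*Proof.* Let $y<1/4$, and let $k$ be optimal at $(y,-1)$. Put $T=\inf\{t:\zeta_t\ge0\}$, and let $S$ be the minimum of $T$ and the exit time of $Y$ from $(y/2,2y)$. Before $S$, we have $k_t\le-1$, so $F(Y_t,k_t)\le F(Y_t,0)-\frac12$. Compare with holding from $(y,0)$, and use (A.2), to obtain
$$D(y,h)\le-\tfrac12\,\mathbb E\int_0^Se^{-\delta t}dt+Cy\,\mathbb E\big[e^{-\delta S};S<T\big].$$
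Dynkin's formula for $(Y_t-y)^2$ gives $\mathbb E[e^{-\delta S};S<T]\le C\,\mathbb E\int_0^Se^{-\delta t}dt$. Hence $D(y,h)=0$ for small $y$.

Now start at $y=e^{-\xi}$ with $\xi>0$ small. Let $S$ be the minimum of $h/2$ and the hitting time of $e^{-2\xi}$. The process $\ln Y$ is a Brownian motion with drift. So the event $\{S=h/2,\ Y_S\ge2\alpha^{-p}\}$ has probability at least $\xi/C$, and the expected time that $Y$ spends below $1$ before $S$ is at most $C\xi^2$. For $s\le h/2$, inequalities (A.6) and (A.7) give
$$D(e^{-\xi},s)\ge s\xi/C-C\xi^3.$$
This is positive for $\xi=\kappa\sqrt s$ if $\kappa$ is small. ∎

### A.3 Where waiting and holding are optimal

Let $T_s(y)=\inf\{t>0:Y_t\le b(s+t)\}$, in which $Y_0=y$.

**Lemma A.2.**

(a) *If $0<s<h$ and $y>b(s)$, every optimal control at $(y,-s/h)$ waits until $T_s(y)\wedge(h-s)$.*

(b) *If $y\ge b(0)$, waiting from $(y,0)$ is optimal until $T_0(y)\wedge h$.*

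(c) *If $\alpha^pb(h)<y<b(0)$, holding from $(y,0)$ is optimal until $Y$ leaves this interval.*

*Proof.* (a) Let $T=\inf\{t:\zeta_t\ge0\}$. Before $T\wedge(h-s)$, we have $k_t=-1$ and $\zeta_t=-(s+t)/h$. On $\{T<h-s\}$, equation (A.5) gives $D(Y_T,s+T)=0$. Hence $T\ge T_s(y)$ on this event.

(b) First let $y>y'>b(0)$. Take $k$ optimal at $(y,0)$ and $k'$ optimal at $(y',-s/h)$. By (a), $k'=-1$ until $T_0(y')\wedge(h-s)$. The right side of (A.3) is at most $D(y,s)$, which tends to $0$ with $s$. Hence $k=-1$ a.e. until $T_0(y')\wedge h$.

As $y'\uparrow y$, these times increase to $T_0(y)\wedge h$, because the set $\{(t,\eta):t\ge0,\ \eta\le b(t)\}$ is closed. This proves (b) for $y>b(0)$. Finally, $T_0(b(0))\le T_0(y)$, so we may let $y\downarrow b(0)$ in the resulting equality.

(c) Let $k$ be optimal at $(y,0)$, and put $T=\inf\{t:\zeta_t\ge1\}$. Before $T$, we have $k\le0$. If $T$ is finite, then $\zeta_{T-}\le0$, and (A.5) gives $v(Y_T,0)=v(Y_T,1)$. By (3.6), $Y_T\le\alpha^pb(h)$.

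Choose $s\in(0,h)$ with $y<b(s)$. Let $S\le s$ be a stopping time that does not exceed the exit time from $(\alpha^pb(h),b(s))$. Before $S$, we have $k_t\in\{-1,0\}$ and $Y_t<1$, so $F(Y_t,k_t)\le F(Y_t,0)$. Also,
$$v(Y_S,\zeta_S)\le v(Y_S,-s/h)=v(Y_S,0).$$
Thus holding is optimal until $S$. Iterate by the strong Markov property, and let $s\downarrow0$. ∎

### A.4 Showing that $b(0)<1$ and $q_0>0$

For $\xi>0$, let $q(\xi)$ be the probability that $Y$, started at $e^\xi$, stays above $e^{-\kappa\sqrt{t\wedge s_0}}$ on $[0,h/2]$ and satisfies $Y_{h/2}\ge2\alpha^{-p}$. We claim that
$$q(\xi)/\xi\to\infty\qquad\text{as }\xi\downarrow0.\tag{A.8}$$
Put $Z_t=\xi-\theta W_t+\frac\kappa2\sqrt t$, and let $T$ be its first zero. Reduce $s_0$, if necessary, so that the drift of $\ln Y$ contributes at most $\frac\kappa4\sqrt t$ in absolute value on $[0,s_0]$. On $\{T>s_0\}$, we then have $\ln Y_t>-\frac{3\kappa}4\sqrt t$ on $[0,s_0]$. Hence $q(\xi)\ge\mathbb P(T>s_0)/C$.

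The reflection principle gives $\mathbb P(T>t)\ge\xi/(C\sqrt t)$ for $t\ge\xi^2$. By optional stopping,
$$\mathbb E[Z_{s_0};T>s_0]=\xi+\frac\kappa2\,\mathbb E\sqrt{T\wedge s_0}\ge\frac{\xi\ln(1/\xi)}C.$$
By the Gaussian tail bound, the left side is at most $C\sqrt{\ln(1/\xi)}\,\mathbb P(T>s_0)+C\xi$. This proves (A.8).

By Lemma A.2(a), inequality (A.7) holds without its integral term, and without the restriction on $Y$, when $s>0$, $y>b(s)$, and $S\le T_s(y)$. Together with Lemma A.1 and (A.6), this yields
$$D(y,2\xi^2)-D(y,\xi^2)\ge\xi^2q(\xi)/C\qquad\text{for }y\ge e^\xi.$$
Now apply (A.7) with $y=1$, $s=0$, and $s'=\xi^2$, and let $S$ be the minimum of $\xi^2$ and the hitting time of $e^{-\xi}$. The event $\{S=\xi^2,\ Y_S\ge e^\xi\}$ has probability at least $1/C$, so
$$D(1,\xi^2)\ge\xi^2q(\xi)/C-\xi^3.\tag{A.9}$$

Suppose that $b(0)=1$. Start at $(e^{-\xi},0)$, and let $S$ be the minimum of $2\xi^2$ and the exit time from $(e^{-2\xi},1)$. Holding is optimal until $S$ by Lemma A.2(c), and waiting is admissible. Therefore
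$$\mathbb E\big[e^{-\delta S}D(Y_S,S)\big]\le\mathbb E\int_0^S(1-Y_t)\,dt\le4\xi^3.$$
With probability at least $1/C$, we have $Y_S=1$ and $S\ge\xi^2$. Thus $D(1,\xi^2)\le C\xi^3$, which contradicts (A.8) and (A.9). Hence $b(0)<1$.

Next, let $b(0)<y<1$ and $T=T_0(y)$. From $(y,0)$, it is optimal to wait until $T\wedge h$. Compare this with holding until $\varepsilon\wedge T$ and then waiting until $T\wedge h$. On $\{T\le h\}$, both continuation values equal $v(Y_T,0)$. On $\{T>h\}$, they differ by at most $C\varepsilon Y_h$, by (A.2). Therefore
$$\mathbb E\int_0^{\varepsilon\wedge T}e^{-\delta t}(1-Y_t)\,dt\le C\varepsilon\,\mathbb E[Y_h;T>h].$$
Letting $\varepsilon\downarrow0$ gives $1-y\le C\,\mathbb E[Y_h;T>h]$.

Now let $y\downarrow b(0)$. Because $b(0)<1$, the process started at $b(0)$ satisfies $Y_t\ge b(t)$ on $[0,h]$ with positive probability. By the Cameron–Martin theorem, the same is true of $e^{-t}Y_t$. Hence $q_0>0$, which completes the proof of part (i).

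### A.5 Verifying the policy and the formula for $v$

**Part (ii).** By the definition of $b$ and by (3.6), the jump at the start of a phase leaves $v$ unchanged. By Lemma A.2, the action taken during a phase is optimal until the phase ends. Every phase has positive length. For a wait that begins at $b(0)$, this follows from $q_0>0$ and Blumenthal's zero-one law.

A wait from an integer $m$ begins with $\alpha^{-mp}Y\ge b(0)$. It therefore lasts the full time $h$ with conditional probability at least $q_0$. So the expected number of such waits that begin in a half-open interval of length $h$ is at most $1/q_0$, which gives the stated bound.

On a bounded time interval, $\ln Y$ is bounded, so only finitely many rungs are visited. Between two waits, the holds occur at strictly increasing rungs. Thus the phases do not accumulate.

Let $S_n$ be the end of the $n$th phase. By the strong Markov property,
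$$v(y,\zeta)=\mathbb E\big[R_{S_n\wedge t}+e^{-\delta(S_n\wedge t)}v(Y_{S_n\wedge t},\zeta_{S_n\wedge t})\big].$$
Both $F$ and $v$ are bounded above by $Cy^{1-1/p}$. Let $n\to\infty$ and then $t\to\infty$. Fatou's lemma and (2.5) give $v(y,\zeta)\le\Pi_y(k)$, so the policy is optimal.

**Part (iii).** Lemma A.2 gives the mean-value properties that correspond to the two equations in (3.7). Hence $v$ is smooth in those regions and solves the equations there.

Put $\mathcal A=\mathcal L-\frac1h\partial_\zeta$. Waiting is always admissible, so (A.4) implies that $\mathcal Av+F(y,\lceil\zeta\rceil-1)\le0$ in the sense of distributions. Because $v$ is locally Lipschitz, $v_{yy}$ is locally bounded above, and it is nonnegative by convexity. In particular, each $v(\cdot,\zeta)$ is continuously differentiable, and $\mathcal Av$ is a locally bounded function.

Let $-1<\zeta<0$. If $y>b(-h\zeta)$, then $K(y,\zeta)=-1$, and the second equation in (3.7) applies. Almost every other point has a neighborhood on which $K$ equals a constant $m\ge0$, $v(y,\zeta)=v(y,m)$, and $\alpha^{-mp}y\in(\alpha^pb(h),b(0))$. There, the first equation in (3.7) applies after scaling. By (3.6), we conclude that
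$$\mathcal Av+F\big(y,K(y,\zeta)\big)=0\qquad\text{almost everywhere on }(0,\infty)\times\mathbb R.$$

Apply Itô's formula to mollifications of $v$ along $(Y_u,\zeta-u/h)$, stopped on leaving a compact set. Because $Y_u$ has a density for $u>0$, we may remove the mollification by bounded convergence. The definition of $K$ gives
$$y^{-1/p}/C\le\alpha^{-K(y,\zeta)}\le\max\{\alpha^{-\zeta},y^{-1/p}\}.$$
Together with (A.1), this shows that $|v|+|F(y,K)|\le C(y^{1-1/p}+y\alpha^{-\zeta})$. We may therefore remove the stopping, and we obtain
$$v(y,\zeta)=\mathbb E\Big[\int_0^te^{-\delta u}F\big(Y_u,K(Y_u,\zeta-u/h)\big)du+e^{-\delta t}v(Y_t,\zeta-t/h)\Big].$$
By the same bound and (2.5), the integral converges as $t\to\infty$, and the last term tends to zero. This proves (3.8). ∎
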